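# How Many Functions Does the Subdifferential of a Supremum Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hantoute and López described the subdifferential of a supremum of proper lower semicontinuous convex functions through finite subfamilies of unrestricted size. We strengthen their formula, in every separated locally convex space, by error bounds for subfamilies of a given size. The bounds do not depend on the tolerance in the approximate subdifferentials.

In a Banach space whose dual has the Banach–Saks property, we obtain a dichotomy for norm approximation. If the domain of the supremum has a closed affine hull of finite codimension $d$ and a non-empty relative interior, then the size may grow arbitrarily slowly as the tolerance tends to zero. Otherwise, every prescribed growth fails for some family with that supremum. The Banach–Saks assumption is necessary for the first assertion. In Hilbert spaces, under the same domain condition, $k>d$ functions give an error of at most $\Lambda/\sqrt{k-d}$, where $\Lambda$ depends only on the supremum, the point and the subgradient. This bound is sharp.

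## 1 Introduction

A subdifferential formula for a supremum explains how subgradients are assembled from information on the individual functions. In finite dimensions, Carathéodory's theorem limits the number of functions involved. We study this number in infinite dimensions, including at points where the supremum is discontinuous.

Let $f:=\sup_{t\in T}f_t$, where the $f_t$ are proper, convex and lower semicontinuous (lsc) on a separated locally convex space $X$, and let $x\in\operatorname{dom}f$. For finite non-empty $J\subset T$, write $f_J:=\max_{t\in J}f_t$, and set

$$T_\varepsilon(x):=\{t: f_t(x)\ge f(x)-\varepsilon\},\qquad \mathcal T_\varepsilon(x):=\{J \text{ finite}: f_J(x)\ge f(x)-\varepsilon\}.$$

The general formula of Hantoute, López and Zălinescu [12] uses normal cones to finite-dimensional sections of $\operatorname{dom}f$. Hantoute and López [11, Theorem 5] removed these cones by proving

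$$\partial f(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\Big(\bigcup_{t\in T_\varepsilon(x)}\partial_\varepsilon f_t(x)+\{0,\varepsilon\}\bigcup_{J\in\mathcal T_\varepsilon(x)}\partial_\varepsilon f_J(x)\Big).\tag{1}$$

They deduced versions with finite sums and, in reflexive spaces, with norm closures [11, Corollaries 6 and 8]. Caro and Hantoute [7] later gave a formula in which weighted single functions replace the $f_J$. In all these results the total number of functions is unrestricted. The bound $\dim X+1$ appears in [17, Proposition 3.1] and [7, Lemma 5].

Dimension-free counts are available for convex hulls of *bounded* sets, through Maurey's lemma [18]; see [1, 13, 14, 19] for related and sharp results. These do not apply directly to (1), whose sets are typically unbounded. Indeed, the conic analogue of Maurey's lemma is false [1, Sect. 2].

Our aim is to control the total number of indices in (1), counting both the finite maxima and the convex hull. We therefore introduce

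$$E^k_\varepsilon(x):=\bigcup_{J\in\mathcal T_\varepsilon(x),\ |J|\le k}\operatorname{co}\Big(\bigcup_{t\in J\cap T_\varepsilon(x)}\partial_\varepsilon f_t(x)+\{0,\varepsilon\}\,\partial_\varepsilon f_J(x)\Big).\tag{2}$$

Theorem 2 estimates, independently of $\varepsilon$, how well $E^k_\varepsilon(x)$ approximates a subgradient. It holds in the setting of (1) and contains (1) as a special case.

In Banach spaces we determine when the size can be prescribed in advance. A *size bound* is a non-increasing map $\kappa:\,]0,1]\to\mathbb N$ with $\kappa(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. Consider the formula

$$\partial f(x)=\Big\{x^*\in X^*:\ \lim_{\varepsilon\downarrow0}\operatorname{dist}\big(x^*,E^{\kappa(\varepsilon)}_\varepsilon(x)\big)=0\Big\}\tag{3}$$

and the following condition, which does not depend on $x\in\operatorname{dom}f$:

**(Q)** $Y:=\operatorname{span}(\operatorname{dom}f-x)$ is closed and has finite codimension $d$, and $\operatorname{dom}f-x$ has non-empty interior in $Y$.

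For instance, (Q) holds with $d=0$ if $f$ is finite and continuous at some point. For closed convex sets, this condition characterizes the compactly epi-Lipschitzian ones [6]. For every size bound $\kappa$, we prove the following.

- Formula (3) holds for all families whose supremum satisfies (Q) **if and only if** $X^*$ has the Banach–Saks property (Theorem 4).
- In such a space, given $f$ and $x$ with $\partial f(x)\ne\emptyset$, formula (3) holds for all families with supremum $f$ **if and only if** (Q) holds (Corollary 6).

In Hilbert spaces, under (Q), we also obtain the sharp estimate

$$\sup_{\varepsilon>0}\operatorname{dist}\big(x^*,E^k_\varepsilon(x)\big)\le\frac{\Lambda(x^*)}{\sqrt{k-d}},\qquad x^*\in\partial f(x),\ k>d,\tag{4}$$

with an explicit finite constant $\Lambda(x^*)$ that does not depend on the family representing $f$.

Section 2 contains notation and elementary facts. Section 3 treats locally convex spaces, and Section 4 treats Banach spaces. Two technical lemmas are proved in the Appendix.

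## 2 Notation and Preliminary Results

Spaces are real, zero vectors are denoted by $\theta$, and $\Gamma_0(X)$ is the class of proper lsc convex functions. For $g(x)$ finite and $\varepsilon\ge0$,

$$\partial_\varepsilon g(x):=\{u^*\in X^*: g\ge g(x)+\langle u^*,\cdot-x\rangle-\varepsilon\},\qquad \partial g(x):=\partial_0g(x).$$

We write $g^*$ for the conjugate, $\sigma_V$ for the support function of $V$, $\mathrm I_V$ for its indicator, and $\Delta_N$ for the canonical simplex of $\mathbb R^N$. The set $\operatorname{co}_kA$ consists of the convex combinations of at most $k$ points of $A$. Closures in $X^*$ are weak* unless otherwise stated. In normed spaces, $B_X$ is the closed unit ball and $\operatorname{dist}$ is the norm distance. All random variables take finitely many values.

A *disc* is a non-empty, absolutely convex, weakly compact subset of $X$. The seminorms $\sigma_V$, with $V$ a disc, define the Mackey topology of $X^*$. This is the norm topology when $X$ is a reflexive Banach space. Standard facts of convex analysis and Banach space theory can be found in [20] and [9].

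Throughout, $\{f_t,\ t\in T\}\subset\Gamma_0(X)$ is non-empty, $f:=\sup_tf_t$, and $x\in\operatorname{dom}f$. We encode the affine minorants of the data by

$$\mathcal A:=\bigcup_{t\in T}\mathcal A_t,\qquad \mathcal A_t:=\{(u^*,b)\in X^*\times\mathbb R:\ f_t\ge f(x)+\langle u^*,\cdot-x\rangle-b\}.$$

Evaluation at $x$ shows that $b\ge0$ on $\mathcal A$. Put

$$D^k_\varepsilon(x):=\{u^*:\ (u^*,b)\in\operatorname{co}_k\mathcal A\text{ for some }b\le\varepsilon\}.$$

Equivalently, $D_\varepsilon^k(x)$ consists of the sums $\sum_{i\le k}\mu_iu_i^*$ with $\mu\in\Delta_k$, $u_i^*\in\partial_{\varepsilon_i}f_{t_i}(x)$ and $\sum_i\mu_i(\varepsilon_i+f(x)-f_{t_i}(x))\le\varepsilon$. Such sums are used in [17, Proposition 3.1]. We also need the convex sets

$$G_\varepsilon(J):=\{u^*:\ f_J\ge f(x)+\langle u^*,\cdot-x\rangle-\varepsilon\}\subset\partial_\varepsilon f_J(x)\cap\partial_\varepsilon f(x).$$

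By convexity of $\partial_\varepsilon f_J(x)$, the set indexed by $J$ in (2) consists of the points

$$v^*+sw^*,\qquad v^*\in\operatorname{co}\bigcup_{t\in J\cap T_\varepsilon(x)}\partial_\varepsilon f_t(x),\quad w^*\in\partial_\varepsilon f_J(x),\quad 0\le s\le\varepsilon.\tag{5}$$

**Lemma 1** *Let $\varepsilon>0$ and $k\ge1$.*

*(i) If $x^*\in\partial f(x)$, then $(x^*,0)$ lies in the Mackey closure of $\operatorname{co}\mathcal A$.*

*(ii) If $0<s\le\varepsilon$, then $(1+s)D^k_{\varepsilon s/(1+s)}(x)\subset E^k_\varepsilon(x)$.*

*(iii) We have $E^k_\varepsilon(x)\cup D^k_\varepsilon(x)\subset[1,1+\varepsilon]\bigcup_{|J|\le k}G_{2\varepsilon}(J)$.*

**Proof** (i) We use the identity $\operatorname{epi}f^*=\overline{\operatorname{co}}\bigcup_t\operatorname{epi}f_t^*$ [17, Lemma 3.1(a)]. The affine homeomorphism $(u^*,r)\mapsto(u^*,r+f(x)-\langle u^*,x\rangle)$ maps $\operatorname{epi}f_t^*$ onto $\mathcal A_t$, and sends $(x^*,f^*(x^*))$ to $(x^*,0)$. Convex sets have the same weak* and Mackey closures.

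(ii) Put $\alpha:=s/(1+s)$. Let $(u^*,b)=\sum_{i\le k}\mu_i(u_i^*,b_i)$, with $\mu\in\Delta_k$, $(u_i^*,b_i)\in\mathcal A_{t_i}$ and $b\le\alpha\varepsilon$. Set $J:=\{t_1,\dots,t_k\}$ and $I:=\{i:b_i\le\varepsilon\}$. For $i\in I$ we have $t_i\in T_\varepsilon(x)$ and $u_i^*\in\partial_\varepsilon f_{t_i}(x)$.

Since $\sum_{i\in I}\mu_i\ge1-\alpha$, we have $J\in\mathcal T_\varepsilon(x)$, and we can write $\mu=(1-\alpha)\mu'+\alpha\mu''$ with $\mu',\mu''\in\Delta_k$ and $\mu'$ supported in $I$. Let $v^*:=\sum\mu_i'u_i^*$ and $w^*:=\sum\mu_i''u_i^*$. As $\sum\mu_i''b_i\le b/\alpha\le\varepsilon$, we get $w^*\in G_\varepsilon(J)$. Thus $(1+s)u^*=v^*+sw^*$ has the form (5).

(iii) In (5), both $v^*$ and $w^*$ belong to $G_{2\varepsilon}(J)$, so $v^*+sw^*\in(1+s)G_{2\varepsilon}(J)$. The inclusion for $D^k_\varepsilon(x)$ follows from its definition. ∎

By (iii), every $u^*\in E_\varepsilon^k(x)$ satisfies, for all $y\in\operatorname{dom}f$,

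$$\langle u^*,y-x\rangle\le f(y)-f(x)+2\varepsilon+\varepsilon\,|f(y)-f(x)+2\varepsilon|.\tag{6}$$

For the same reason, (6) holds on the closed convex hull in (1). Letting $\varepsilon\downarrow0$ proves the inclusion "$\supset$" in both (1) and (3), without further assumptions.

## 3 The Locally Convex Setting

The estimate of this section involves one constant attached to $f$ and one attached to a seminorm. For $x^*\in\partial f(x)$ and a disc $V$, define

$$\Lambda_V(x^*):=\inf_{z\in X,\ r>0}\ \frac1r\sup_{y\in z+rV}\{f(y)-f(x)-\langle x^*,y-x\rangle\}\in[0,+\infty].$$

This number is finite exactly when $f$ is bounded above on some set $z+rV$. That set need not contain $x$.

Let $\Lambda'>\Lambda_V(x^*)$, and choose $z,r$ for which the above supremum is at most $r\Lambda'$. Each element of $\operatorname{co}\mathcal A$ defines an affine minorant of $f$. Maximizing this minorant, less $\langle x^*,\cdot-x\rangle$, over $z+rV$ gives

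$$\sigma_V(u^*-x^*)\le\Lambda'+\frac{b-\langle u^*-x^*,z-x\rangle}{r}\qquad\text{for all }(u^*,b)\in\operatorname{co}\mathcal A.\tag{7}$$

The right-hand side is affine in $(u^*,b)$. This will substitute for boundedness of $\mathcal A$.

For a seminorm $q$ on $X^*$, let

$$\gamma_m(q):=\sup\ \mathbb E\,q\Big(\frac{\xi_1+\dots+\xi_m}{m}\Big)\le1,$$

where the $\xi_j$ are independent and identically distributed, with mean $\theta$ and $q(\xi_j)\le1$. We call $q$ *Hilbertian* if $q(u^*)^2=(u^*|u^*)$ for a positive semidefinite symmetric bilinear form. For integers $k>d\ge0$, set

$$\gamma_{k,d}(q):=\begin{cases}(k-d)^{-1/2}&\text{if $q$ is Hilbertian},\\ \gamma_{\lfloor k/(d+1)\rfloor}(q)&\text{otherwise}.\end{cases}$$

**Theorem 2** *Let $x^*\in\partial f(x)$, let $V$ be a disc with $\Lambda_V(x^*)<+\infty$, and let $k>d\ge0$. For all $y_1,\dots,y_d\in X$ and all $\varepsilon,\delta>0$, each of the sets $D^k_\varepsilon(x)$ and $E^k_\varepsilon(x)$ contains a point $u^*$ such that*

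$$|\langle u^*-x^*,y_j\rangle|\le\delta\quad(1\le j\le d),\qquad \sigma_V(u^*-x^*)\le\gamma_{k,d}(\sigma_V)\,\Lambda_V(x^*)+\delta.\tag{8}$$

**Proof** Write $q:=\sigma_V$ and $\gamma:=\gamma_{k,d}(q)$. Fix $\Lambda':=\Lambda_V(x^*)+\delta/2$, take $z,r$ as in (7), and let $0<\eta<1$. By Lemma 1(i) there is a convex combination $(\bar u^*,\bar b)=\sum_{i\le N}\lambda_i(u_i^*,b_i)$ of points of $\mathcal A$ with

$$\bar b\le\eta^2,\qquad q(\bar u^*-x^*)\le\eta,\qquad |\langle\bar u^*-x^*,y\rangle|\le\eta\quad\text{for }y\in\{z-x,y_1,\dots,y_d\}.$$

Put $w_i:=q(u_i^*-\bar u^*)+\eta$ and $W:=\sum_i\lambda_iw_i$. Averaging (7) yields

$$W\le\Lambda'+2\eta(1+1/r).\tag{9}$$

The vectors $a_i^*:=(u_i^*-\bar u^*)/w_i$ and the weights $\bar\nu_i:=\lambda_iw_i/W$ satisfy $q(a_i^*)\le1$, $\bar\nu\in\Delta_N$ and $\sum\bar\nu_ia_i^*=\theta$. Lemma 7 in the Appendix gives a random $\nu\in\Delta_N$, with at most $k$ non-zero entries, such that

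$$\mathbb E\nu=\bar\nu,\qquad \Big\langle\sum_i\nu_ia_i^*,y_j\Big\rangle=0\quad(1\le j\le d),\qquad \mathbb E\,q\Big(\sum_i\nu_ia_i^*\Big)\le\gamma.$$

We undo the normalization by setting

$$\omega:=W\sum_i\frac{\nu_i}{w_i}>0,\qquad (u^*,b):=\frac W\omega\sum_i\frac{\nu_i}{w_i}(u_i^*,b_i)\in\operatorname{co}_k\mathcal A.$$

Then $\mathbb E\omega=1$, $\mathbb E(\omega b)=\bar b$, and $\omega(u^*-\bar u^*)=W\sum\nu_ia_i^*$. In particular, $|\langle u^*-x^*,y_j\rangle|\le\eta$ for every outcome and every $j$. Moreover,

$$\mathbb E\big[\omega\,\big(q(u^*-\bar u^*)+b/\eta\big)\big]\le W\gamma+\eta=\mathbb E\big[\omega\,(W\gamma+\eta)\big].$$

Hence some outcome satisfies $q(u^*-\bar u^*)+b/\eta\le W\gamma+\eta$. For this outcome,

$$b\le\eta(W\gamma+\eta),\qquad q(u^*-x^*)\le W\gamma+2\eta.$$

By (9) and $\gamma\le1$, a sufficiently small $\eta$ gives $u^*\in D^k_\varepsilon(x)$ and (8).

For $E^k_\varepsilon(x)$, apply what has just been proved with $\varepsilon s/(1+s)$ and $\delta/2$ in place of $\varepsilon$ and $\delta$, where $0<s\le\varepsilon$. By Lemma 1(ii), $(1+s)u^*\in E^k_\varepsilon(x)$. Since $(1+s)u^*-x^*=(1+s)(u^*-x^*)+sx^*$, this point satisfies (8) when $s$ is small. ∎

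**Remark 1** The disc $V=\{\theta\}$ is always admissible. This choice amounts to Carathéodory's theorem and, together with (6), gives

$$\partial f(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\bigcup_{k\ge1}E^k_\varepsilon(x),$$

and hence (1). Other discs add uniform control on infinite-dimensional sets of directions.

Furthermore, let $u^*\in D^k_\varepsilon(x)$ be represented with positive weights $\mu_i$ and indices $t_i$. Both $g=\sum\mu_if_{t_i}$ and $g=\max_if_{t_i}$ satisfy $g(x)\ge f(x)-\varepsilon$ and $u^*\in\partial_\varepsilon g(x)$. So (8) also bounds the length of the finite sums and maxima in [11, Corollary 6].

## 4 Banach Framework

In this section $X$ is a Banach space. We study the sequence, non-increasing in $k$,

$$\operatorname{err}_k(x^*):=\sup_{\varepsilon>0}\operatorname{dist}\big(x^*,E^k_\varepsilon(x)\big).$$

Letting $s\downarrow0$ in Lemma 1(ii) shows that

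$$\operatorname{err}_k(x^*)\le\sup_{\varepsilon>0}\operatorname{dist}\big(x^*,D^k_\varepsilon(x)\big).\tag{10}$$

Suppose that $X$ is reflexive and (Q) holds. Then $B_Y$ is a disc. An lsc convex function on a Banach space is continuous on the interior of its domain. Applying this in $x+Y$, we obtain

$$\Lambda(x^*):=\Lambda_{B_Y}(x^*)<+\infty\qquad\text{for all }x^*\in\partial f(x).$$

Let $\Pi$ be a continuous projection onto $Y$, and let $y_1,\dots,y_d$ be a basis of $\ker\Pi$. With $\rho(u^*):=\sum_j|\langle u^*,y_j\rangle|$, there is $C\ge0$ such that

$$\|u^*\|\le\|\Pi\|\,\sigma_{B_Y}(u^*)+C\rho(u^*)\qquad\text{for all }u^*\in X^*.\tag{11}$$

Recall that $X^*$ has *type* $p$ with constant $C_p$ if $\mathbb E\|\sum\pm u_j^*\|\le C_p(\sum\|u_j^*\|^p)^{1/p}$ for all finite sequences, the signs being independent and uniform.

**Corollary 3** *Assume that $X$ is reflexive and (Q) holds. Let $x^*\in\partial f(x)$ and $k>d$. If $X^*$ has type $p\in\,]1,2]$, then*

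$$\operatorname{err}_k(x^*)\le2C_p\|\Pi\|\,\Lambda(x^*)\Big\lfloor\frac{k}{d+1}\Big\rfloor^{1/p-1}.$$

*If $X$ is a Hilbert space, then (4) holds.*

**Proof** Theorem 2 and (11) give $\operatorname{err}_k(x^*)\le\|\Pi\|\,\gamma_{k,d}(\sigma_{B_Y})\Lambda(x^*)$. The seminorm $\sigma_{B_Y}$ is the quotient norm of $X^*/Y^\perp$, so it inherits the type inequality. Symmetrization then gives $\gamma_m(\sigma_{B_Y})\le2C_pm^{1/p-1}$. For $m=\lfloor k/(d+1)\rfloor\le k-d$, the same number also bounds $(k-d)^{-1/2}$, as we may take $C_p\ge1$. This proves the first assertion. In a Hilbert space, $\sigma_{B_Y}$ is Hilbertian and we take $\Pi$ orthogonal. ∎

The next example attains equality in (4) for all $k>d$ at once.

**Example 1** On the Hilbert space $\ell_2\times\mathbb R^d$, consider the functions

$$f_n(y,w):=y_n+w_1+\dots+w_d\quad(n\ge1),\qquad h_j:=\mathrm I_{\{w_j=0\}}-1\quad(1\le j\le d).$$

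Their supremum is $f(y,w)=\sup_ny_n+\mathrm I_{\{\theta\}}(w)\ge0$. Thus (Q) holds with codimension $d$, $\theta\in\partial f(\theta)$, and $\Lambda(\theta)\le1$.

Let $0<\varepsilon<1$, and take $v^*+sw^*$ as in (5), with $|J|\le k$. Then $v^*=(\mu,(1,\dots,1))$, where $\mu$ is a probability vector supported on those $n$ for which $f_n$ occurs in $J$.

If some $h_j$ does not occur in $J$, then $f_J\le0$ on the negative $w_j$-axis. Hence the corresponding coordinate of $w^*$ is non-negative, and $\|v^*+sw^*\|\ge1$.

Otherwise $\mu$ has at most $k-d$ non-zero entries. Since $f_J(\cdot,\theta)$ is $1$-Lipschitz, the $\ell_2$-component of $w^*$ has norm at most $1$. Hence $\|v^*+sw^*\|\ge(k-d)^{-1/2}-\varepsilon$.

Together with (4), this gives $\Lambda(\theta)=1$ and $\operatorname{err}_k(\theta)=(k-d)^{-1/2}$.

**Remark 2** The usual obstruction to improving Maurey's lemma (see [14, Theorem 3.1]) also applies here. Let $X$ be infinite-dimensional, and let $p_0$ be the supremum of the types of $X^*$. By the Maurey–Pisier theorem [15], there are $a_1^*,\dots,a_{2k}^*$ with $\frac14\|c\|_{p_0}\le\|\sum c_ia_i^*\|\le\frac12\|c\|_{p_0}$ for all $c\in\mathbb R^{2k}$. Let $\bar a^*$ be their mean.

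For the family $f_i:=\langle a_i^*-\bar a^*,\cdot\rangle$, we have $\theta\in\partial f(\theta)$ and $E_\varepsilon^k(\theta)\subset\operatorname{co}_k\{a_i^*-\bar a^*\}+\varepsilon B_{X^*}$. Each point of $\operatorname{co}_k\{a_i^*-\bar a^*\}$ has at least $k$ coefficients equal to $-1/(2k)$. So $\operatorname{err}_k(\theta)\ge\frac18k^{1/p_0-1}$, although $f$ is $1$-Lipschitz. The exponent in Corollary 3 is therefore optimal when $p=p_0$.

Convergence without a uniform rate is governed by a different property. A Banach space has the *Banach–Saks property* if every bounded sequence has a subsequence whose arithmetic means converge in norm. Such a space is reflexive [16], while the converse fails [3]. We use two further classical results.

- *Šmulian's criterion* (see [9]). A Banach space is reflexive if every decreasing sequence of non-empty bounded closed convex sets has non-empty intersection.
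- *Rosenthal's dichotomy* (see [5]). Every weakly null sequence has a subsequence $(a_n)$ such that either its arithmetic means converge in norm, or, for some $\delta>0$,
$$\Big\|\sum_{n\in F}c_na_n\Big\|\ge\delta\sum_{n\in F}|c_n|\quad\text{for all scalars $c_n$ and all finite $F$ with }|F|\le\min F.\tag{12}$$

**Theorem 4** *Let $X$ be a Banach space and $\kappa$ any size bound. The following are equivalent.*

*(i) $X^*$ has the Banach–Saks property.*

*(ii) For every family in $\Gamma_0(X)$ whose supremum satisfies (Q), we have $\operatorname{err}_k(x^*)\to0$ for all $x\in\operatorname{dom}f$ and $x^*\in\partial f(x)$.*

*(iii) For every such family, (3) holds at all $x\in\operatorname{dom}f$.*

*(iv) Formula (3) holds at $x=\theta$ for every sequence of continuous affine functions with bounded slopes and $f(\theta)=0$.*

**Proof** (i) ⇒ (ii). The space $X$ is reflexive. Fix $x^*\in\partial f(x)$, and take $\Lambda',z,r$ as in (7) with $V=B_Y$.

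*Step 1: reduction to a bounded set.* Give $Z:=X^*\times\mathbb R^2$ the sum norm, and denote its elements by $\zeta=(a^*,\beta,s)$. Define

$$\mathcal B:=\{(u^*-x^*,\ b+\rho(u^*-x^*),\ 1):\ (u^*,b)\in\operatorname{co}_{d+1}\mathcal A\}.$$

Consider a convex combination $(\bar u^*,\bar b)=\sum_{i\le N}\lambda_i(u_i^*,b_i)$ of points of $\mathcal A$. The polytope

$$\Big\{\mu\in\Delta_N:\ \Big\langle\sum_i\mu_iu_i^*-\bar u^*,y_j\Big\rangle=0,\ 1\le j\le d\Big\}$$

contains $\lambda$, and its vertices have at most $d+1$ non-zero entries. On this polytope, $\rho(\sum\mu_iu_i^*-x^*)$ is constant. Writing $\lambda$ as a convex combination of vertices gives

$$(\bar u^*-x^*,\ \bar b+\rho(\bar u^*-x^*),\ 1)\in\operatorname{co}\mathcal B.$$

By Lemma 1(i), $(\theta,0,1)$ lies in the norm closure of $\operatorname{co}\mathcal B$.

By (7) and (11), the continuous linear functional

$$\varphi(a^*,\beta,s):=\|\Pi\|\Big(\Lambda's+\frac{\beta-\langle a^*,z-x\rangle}{r}\Big)+(C+1)\beta+s$$

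satisfies $\varphi(\zeta)\ge\|\zeta\|\ge1$ on $\mathcal B$. Thus $\mathcal B_1:=\{\zeta/\varphi(\zeta):\zeta\in\mathcal B\}$ is bounded, and $K:=\overline{\operatorname{co}}\,\mathcal B_1$ is weakly compact.

The map $\zeta\mapsto\zeta/\varphi(\zeta)$ sends $\operatorname{co}\mathcal B$ into $\operatorname{co}\mathcal B_1$. Hence $(\theta,0,s_0)\in K$, where $s_0:=1/\varphi(\theta,0,1)>0$. The coordinate $\beta$ is non-negative on $K$, so $F:=K\cap\{\beta=0\}$ is a closed face of $K$ containing this point.

*Step 2: approximation on the face.* Call $\zeta\in F$ *sparse* if for every $\delta>0$ there is $k$ with the following property: for every $\eta>0$, some $\zeta'\in\operatorname{co}_k\mathcal B_1$ satisfies $\|\zeta'-\zeta\|\le\delta$ and $\beta(\zeta')\le\eta$. The sparse points form a norm-closed convex set, which is therefore weakly closed.

Let $\zeta$ be an extreme point of $F$, and hence of $K$. By Milman's theorem and the Eberlein–Šmulian theorem, $\zeta$ is the weak limit of a sequence $(\zeta_n)\subset\mathcal B_1$. Suppose that $\zeta$ is not sparse. Then there are $\delta>0$ and numbers $\eta_k>0$ such that, for every $k$,

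$$\zeta'\in\operatorname{co}_k\mathcal B_1,\quad\beta(\zeta')\le\eta_k\quad\Longrightarrow\quad\|\zeta'-\zeta\|>\delta.\tag{13}$$

As $\beta(\zeta_n)\to0$, we may assume that $\beta(\zeta_n)\le\eta_k$ whenever $n\ge k$. This persists in subsequences. By (i), we may also assume that the means $m_k:=k^{-1}\sum_{n\le k}\zeta_n$ converge in norm, necessarily to $\zeta$. Then

$$\frac1k\sum_{n=k+1}^{2k}\zeta_n=2m_{2k}-m_k\longrightarrow\zeta,$$

which contradicts (13). By the Krein–Milman theorem, every point of $F$ is sparse.

*Step 3: return to the data.* Apply Step 2 to $(\theta,0,s_0)$ with $0<\delta\le s_0/2$, and let $k$ be the resulting integer. For each $\eta>0$, the corresponding point $\zeta'=(a^*,\beta,s)$ has $s\ge s_0/2$ and $\zeta'/s\in\operatorname{co}_k\mathcal B$. Therefore

$$x^*+a^*/s\in D^{k(d+1)}_{2\eta/s_0}(x),\qquad\|a^*/s\|\le2\delta/s_0.$$

By (10), $\operatorname{err}_{k(d+1)}(x^*)\le2\delta/s_0$. This proves (ii).

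(ii) ⇒ (iii). The distance in (3) is at most $\operatorname{err}_{\kappa(\varepsilon)}(x^*)$. The opposite inclusion follows from (6).

(iii) ⇒ (iv). The supremum in (iv) is Lipschitz, so it satisfies (Q).

(iv) ⇒ (i). Define

$$b_n:=\frac1n+\sup\{\varepsilon\in\,]0,1]:\kappa(\varepsilon)>n\}.$$

Then $b_n\to0$, and $b_n\le\varepsilon\le1$ implies $n\ge\kappa(\varepsilon)$. Given $(a_n^*)\subset RB_{X^*}$, let $f_n:=\langle a_n^*,\cdot\rangle-b_n$. We have $f(\theta)=0$, and every weak* cluster point $x^*$ of $(a_n^*)$ belongs to $\partial f(\theta)$. With $k=\kappa(\varepsilon)$, relation (5) gives

$$E^k_\varepsilon(\theta)\subset\operatorname{co}_k\{a_n^*:n\ge k\}+\varepsilon RB_{X^*}.$$

So (iv) implies that, for every bounded sequence and each of its weak* cluster points,

$$\liminf_{k\to\infty}\operatorname{dist}\big(x^*,\operatorname{co}_k\{a_n^*:n\ge k\}\big)=0.\tag{14}$$

Let $(C_n)$ be a decreasing sequence of non-empty bounded norm-closed convex subsets of $X^*$, and choose $a_n^*\in C_n$. A weak* cluster point exists, and (14) places it in every $C_n$. Hence $X^*$ is reflexive.

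It remains to consider weakly null sequences. For them, (14) with $x^*=\theta$ rules out (12) for every subsequence. Rosenthal's dichotomy now gives (i). ∎

We next show that (Q) cannot be weakened, for any individual function. The argument uses the following property, which holds in all reflexive spaces and all separable Banach spaces:

**(A)** Every point in the weak* closure of a bounded set $S\subset X^*$ is the weak* limit of a sequence in $S$.

**Theorem 5** *Let $X$ be a Banach space satisfying (A), let $f\in\Gamma_0(X)$ fail (Q), and let $\kappa$ be a size bound. There are a countable family of Lipschitz convex functions with supremum $f$ and a constant $c\ge0$ such that*

$$\|u^*\|\ge\frac{3}{4\varepsilon}-c$$

*for all $x\in\operatorname{dom}f$, $\varepsilon\in\,]0,1]$ and $u^*\in E^{\kappa(\varepsilon)}_\varepsilon(x)\cup D^{\kappa(\varepsilon)}_\varepsilon(x)$.*

**Proof** By the Brøndsted–Rockafellar theorem, there are $x_0$ and $x_0^*\in\partial f(x_0)$. Put $c:=\|x_0^*\|$. Apply Lemma 8 in the Appendix to $g:=f(x_0+\cdot)-f(x_0)-\langle x_0^*,\cdot\rangle$. We obtain affine minorants of $f$,

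$$\ell_i:=f(x_0)+\langle x_0^*+v_i^*,\cdot-x_0\rangle-1,$$

such that $\|v_i^*\|\to\infty$, and $e_i^*:=v_i^*/\|v_i^*\|$ is weak* null and satisfies (17).

For $m\ge1$, put

$$M_m:=32\,m\,\kappa\Big(\frac1{4m}\Big),\qquad \psi_m:=\inf_{z\in X}\{f(z)+(m+c)\|\cdot-z\|\}.$$

The functions $\psi_m$ are convex and $(m+c)$-Lipschitz, and they increase pointwise to $f$. Choose pairwise disjoint infinite sets $N_m\subset\mathbb N$ with $\|v_i^*\|\ge M_m$ for $i\in N_m$. Let $T:=\bigcup_mN_m$. For $i\in N_m$, define

$$m_i:=m,\qquad\alpha_i:=\frac{M_m}{\|v_i^*\|},\qquad f_i:=(1-\alpha_i)\psi_m+\alpha_i\ell_i-\frac1m.$$

Then $f_i\le f-1/m$, and $f_i-M_m\langle e_i^*,\cdot\rangle$ is $(m+c)$-Lipschitz. As $i\to\infty$ in $N_m$, we have $\alpha_i\to0$ and $\alpha_iv_i^*=M_me_i^*\to\theta$ weak*. Hence $f_i\to\psi_m-1/m$ pointwise along $N_m$, and so $\sup_{i\in T}f_i=f$.

Fix $x$ and $\varepsilon$, and put $k:=\kappa(\varepsilon)$. By Lemma 1(iii), it suffices to estimate $u^*\in G_{2\varepsilon}(J)$ with $|J|\le k$. The minimax theorem [20, Theorem 2.10.2] gives convex weights $(\mu_i)_{i\in J}$ such that

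$$\sum_{i\in J}\mu_if_i\ge f(x)+\langle u^*,\cdot-x\rangle-2\varepsilon.$$

Let $R:=\|\sum\mu_iM_{m_i}e_i^*\|$. We evaluate this inequality at $x$. We also use the fact that the slope of an affine minorant of an $L$-Lipschitz function has norm at most $L$. These give, respectively,

$$\sum_{i\in J}\frac{\mu_i}{m_i}\le2\varepsilon,\qquad\|u^*\|\ge R-c-\sum_{i\in J}\mu_im_i.\tag{15}$$

Let $H:=\{i\in J:m_i\ge1/(4\varepsilon)\}$. The first inequality in (15) gives $\sum_{i\in J\setminus H}\mu_i\le1/2$. For $i\in H$, monotonicity of $\kappa$ and (17) give

$$32k\,\mu_im_i\le\mu_iM_{m_i}\le4R.$$

Consequently,

$$\sum_{i\in J\setminus H}\mu_im_i\le\frac1{8\varepsilon}\le\sum_{i\in H}\mu_im_i\le\frac R8.$$

Thus $R\ge1/\varepsilon$, and (15) yields $\|u^*\|\ge3R/4-c\ge3/(4\varepsilon)-c$. ∎

Combining the last two theorems gives the announced dichotomy.

**Corollary 6** *Assume that $X^*$ has the Banach–Saks property. Let $f\in\Gamma_0(X)$ and $\partial f(x)\ne\emptyset$. The following are equivalent.*

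*(i) Condition (Q) holds.*

*(ii) For every size bound, (3) holds for all families in $\Gamma_0(X)$ with supremum $f$.*

*(iii) For some size bound, (3) holds for all countable families of Lipschitz convex functions with supremum $f$.*

**Proof** Theorem 4 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is immediate. Since $X$ is reflexive, it satisfies (A). If (Q) fails, Theorem 5 provides, for each size bound, a family for which the right-hand side of (3) is empty. This contradicts (iii). ∎

## 5 Concluding Remarks

Formula (1) has a quantitative form in every locally convex space, with a number of functions that does not depend on $\varepsilon$. For norm approximation, there are two separate obstacles to prescribing this number. One comes from the space: reflexivity suffices for the norm closures in [11, Corollary 8], whereas (3) requires the Banach–Saks property of $X^*$. The other comes from the domain: already for the indicator of the positive cone of $\ell_2$, every size bound fails for some representation.

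We do not claim that the dependence on $d$ in Corollary 3 is optimal outside Hilbert spaces. Also, Theorem 5 is proved only under (A), which covers every space satisfying the equivalent conditions of Theorem 4.

## Appendix

The general case of the first lemma is Maurey's sampling argument [18], applied to the vertices of a polytope. The Hilbertian case combines a descent through faces, in the spirit of Bárány and Füredi [4], with unbiased moves that preserve linear constraints, as in the cube method [8]. For related results, see [19] on sharp unconstrained estimates and [10] on spectral sparsification under linear constraints.

**Lemma 7** *Let $q$ be a seminorm on $X^*$, let $q(a_i^*)\le1$ for $1\le i\le N$, and write $A\nu:=\sum\nu_ia_i^*$. Let $\bar\nu\in\Delta_N$ satisfy $A\bar\nu=\theta$. Given $y_1,\dots,y_d\in X$ and $k>d$, there is a random point $\nu$ of*

$$P:=\{\nu\in\Delta_N:\ \langle A\nu,y_j\rangle=0,\ 1\le j\le d\},$$

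*with at most $k$ non-zero entries, such that $\mathbb E\nu=\bar\nu$ and $\mathbb E\,q(A\nu)\le\gamma_{k,d}(q)$.*

**Proof** For $\nu\in P$, define

$$H_\nu:=\Big\{h\in\mathbb R^N:\ \operatorname{supp}h\subset\operatorname{supp}\nu,\ \sum_ih_i=0,\ \langle Ah,y_j\rangle=0\text{ for all }j\Big\}.$$

Then $|\operatorname{supp}\nu|\le\dim H_\nu+d+1$, and $H_\nu=\{\theta\}$ at each vertex of $P$. Choose a random vertex with mean $\bar\nu$, and average $\lfloor k/(d+1)\rfloor$ independent copies. This settles the non-Hilbertian case.

Now suppose that $q$ is Hilbertian, and put $v(\nu):=1-q(A\nu)^2\ge0$. We claim that, if $n:=\dim H_\nu\ge1$, there is a random $\nu'\in P$ with

$$\mathbb E\nu'=\nu,\qquad\dim H_{\nu'}<n,\qquad\mathbb E\,v(\nu')\ge(1-n^{-2})\,v(\nu).\tag{16}$$

For $h\in H_\nu\setminus\{\theta\}$, let $\tau(h)\in\,]0,\infty[$ be the largest $\tau$ with $\nu+\tau h\ge0$. The point $\nu+\tau(h)h$ belongs to $P$ and vanishes at a coordinate where $h$ does not. Its associated space is therefore a proper subspace of $H_\nu$.

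If $q(Ah)=0$ for some such $h$, choose between $\nu+\tau(h)h$ and $\nu-\tau(-h)h$ so that the mean is $\nu$. The value of $v$ is unchanged, and (16) holds.

Otherwise $(Ah|Ah')$ is an inner product on $H_\nu$, with norm $|\cdot|$. Let $g_i\in H_\nu$ represent the functional $h\mapsto h_i$, and put $I:=\{i:g_i\ne\theta\}\subset\operatorname{supp}\nu$. Then $\sum_ig_i=\theta$, and the $i$th coordinate of $g_i$ is $|g_i|^2$.

For an orthonormal basis $(h^l)$ of $H_\nu$ we have $g_i=\sum_lh_i^lh^l$. Hence

$$\sum_{i\in I}(a_i^*-A\nu\,|\,Ag_i)=\sum_i(a_i^*|Ag_i)=\sum_l(Ah^l|Ah^l)=n.$$

Since $\sum_i\nu_i\,q(a_i^*-A\nu)^2\le v(\nu)$, the Cauchy–Schwarz inequality gives

$$n^2\le v(\nu)\sum_{i\in I}\frac{|g_i|^2}{\nu_i}.$$

For $i\in I$, put $\tau_i:=\tau(-g_i)\le\nu_i/|g_i|^2$, and let $S:=\sum_{i\in I}1/\tau_i$. Then $n^2\le v(\nu)S$. Take $\nu':=\nu-\tau_ig_i$ with probability $1/(S\tau_i)$. Its mean is $\nu-S^{-1}\sum g_i=\nu$, and

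$$v(\nu)-\mathbb E\,v(\nu')=\mathbb E|\nu'-\nu|^2=\frac1S\sum_{i\in I}\tau_i|g_i|^2\le\frac1S\le\frac{v(\nu)}{n^2}.$$

This proves (16).

Put $m:=k-d$ and $N':=\max\{N,m\}$. Start from $\bar\nu$ and run through the stages $n=N',N'-1,\dots,m$. At stage $n$, apply (16) if the current point has $\dim H_\nu=n$, and leave it unchanged otherwise. The final point has mean $\bar\nu$ and $\dim H_\nu\le m-1$, so it has at most $k$ non-zero entries. As $v(\bar\nu)=1$,

$$\mathbb E\,v(\nu)\ge\prod_{n=m}^{N'}(1-n^{-2})=\frac{(m-1)(N'+1)}{mN'}\ge1-\frac1m.$$

Hence $\mathbb E\,q(A\nu)^2\le1/m$, and so $\mathbb E\,q(A\nu)\le m^{-1/2}$. ∎

The first part of the next proof is a form of the characterization of compactly epi-Lipschitzian convex sets in [6]. We give it in full.

**Lemma 8** *Let $X$ be a Banach space satisfying (A). Suppose that $g\in\Gamma_0(X)$ satisfies $g\ge g(\theta)=0$ and fails (Q). Then there are non-zero $v_i^*\in X^*$ with $g^*(v_i^*)\le1$ and $\|v_i^*\|\to\infty$, such that $e_i^*:=v_i^*/\|v_i^*\|$ is weak\* null and*

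$$\max_i|c_i|\le4\Big\|\sum_ic_ie_i^*\Big\|\qquad\text{for all finitely supported }(c_i).\tag{17}$$

**Proof** We have $g^*\ge g^*(\theta)=0$, so $K:=\{v^*:g^*(v^*)\le1\}$ is a weak*-closed convex set containing $\theta$. Write $A^\circ$ for the one-sided polar of a set $A$.

First, $K^\circ\subset\operatorname{dom}g$. Indeed, let $y\in K^\circ$. If $g^*(v^*)\le1$, then $\langle v^*,y\rangle-g^*(v^*)\le1$. If $1<g^*(v^*)<\infty$, then $v^*/g^*(v^*)\in K$ by convexity, so $\langle v^*,y\rangle-g^*(v^*)\le0$. Thus $g(y)=g^{**}(y)\le1$.

We claim that $\theta\in\operatorname{cl}\{v^*\in K:\|v^*\|=M\}$ for every $M\ge1$. Suppose not. Then there is a symmetric polytope $P\subset X$ such that $K\cap P^\circ$ misses the sphere of radius $M$. By convexity, $K\cap P^\circ\subset MB_{X^*}$. The set $K^\circ+P$ is closed and convex, and it contains both $K^\circ$ and $P$. The bipolar theorem gives

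$$M^{-1}B_X\subset K^\circ+P\subset\operatorname{dom}g+P.\tag{18}$$

Hence $Y:=\operatorname{span}\operatorname{dom}g$ has finite codimension. Let $\pi$ be a linear projection with kernel $Y$. By (18), $\pi$ maps $M^{-1}B_X$ into the polytope $\pi(P)$. So $\pi$ is continuous and $Y$ is closed.

Also by (18), $M^{-1}B_Y\subset\operatorname{dom}g+P_1$, where $P_1:=(\mathrm{Id}-\pi)(P)$ is a polytope in $Y$. Write each vertex of $P_1$ as $z_j-z_j'$ with $z_j,z_j'\in\mathbb R_+\operatorname{dom}g$, and put $z:=\sum z_j'$. Then $z+P_1\subset s\operatorname{dom}g$ for some $s>0$. It follows that

$$z+M^{-1}B_Y\subset(1+s)\operatorname{dom}g.$$

So (Q) holds. This contradiction proves the claim.

Now choose $a^*\in X^*$ and $y_0\in X$ with $\langle a^*,y_0\rangle=2$. By the claim, the weak* closure of the bounded set

$$\Big\{\frac{v^*+a^*}{\|v^*\|}:\ v^*\in K,\ \|v^*\|\ge1,\ |\langle v^*,y_0\rangle|\le1\Big\}$$

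contains $a^*/M$ for all $M\ge1$, and hence contains $\theta$. By (A), some sequence $(v_i^*+a^*)/\|v_i^*\|$ in this set is weak* null. Its $i$th term is at least $1/\|v_i^*\|$ at $y_0$. Therefore $\|v_i^*\|\to\infty$, and $(e_i^*)$ is weak* null.

Finally, a subset of the unit sphere of $X^*$ with $\theta$ in its weak* closure contains a basic sequence with basis constant at most $2$ [2, Theorem 1.5.2]. Extract such a sequence from $\{e_i^*\}$ and relabel it. Its terms are distinct, so both limits are preserved. Its coefficient functionals have norm at most $4$, which is (17). ∎
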